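# The optimal rate of nonreversible lifts for subgeometric diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a second-order lift of a reversible diffusion can converge. For an elliptic diffusion on $\mathbb R^d$ with a complete metric, the worst-case squared $\mathrm L^2$ error of every lift is at least $\iota(t)$, an isoperimetric function of the target. A single lift has error at most $8\iota(t/13)$ at all large times, whatever the shape of $\iota$. A refined bound has the sharp time constant $2\pi$. For tails $e^{-|x|^\alpha}$ with $\alpha\le1/2$, it identifies the best rate on the logarithmic scale as $\exp(-(\alpha t/2\pi)^{\alpha/(1-\alpha)})$, which is faster than a square-root speed-up. We also show that a weak flow Poincaré inequality of fixed duration can certify acceleration only by a constant factor.

## 1 Introduction

Adding a velocity to a reversible Markov process can turn diffusive motion into ballistic motion. For finite chains, Chen, Lovász and Pak (1999) showed that conductance limits the gain from such a lift, and built nearly optimal lifts from multicommodity flows. Ramanan and Smith (2018) extended the limitation to continuous state spaces. For diffusions, Eberle and Lörler (2026a) introduced second-order lifts and proved that they shorten the relaxation time by at most a square root; see also Eberle and Lörler (2026b).

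The closest earlier work is Gao, Roberts and Wang (2026), who treat diffusions without a spectral gap. Their Theorem 5.1 puts a square-root limit on the weak flow Poincaré inequalities that a lift can satisfy. It therefore restricts the rates that one method of proof can deliver. It leaves open how small the error itself can be, and whether any lift reaches the limit.

This note answers both questions, in three parts. First, Theorem 4.1 bounds the error itself from below, with no functional inequality assumed for the lift. It also replaces the square-root limit on flow inequalities by a linear one. Second, Theorem 4.2 constructs a lift that matches the lower bound up to universal constants. It covers every kind of decay, from arbitrarily slow convergence to exact equilibrium in finite time. Third, Theorem 5.3 shows that our time constant $2\pi$ is optimal, and that the square-root law is false for the true error.

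Section 2 fixes the setting and Section 3 the functional inequalities. Section 4 states and proves the main theorems. Section 5 contains examples, and three auxiliary results are proved in the Appendix.

## 2 Second-order Lift Structure

Let $(P_t)$ be the semigroup of a reversible diffusion on $S$, with invariant probability measure $\mu$, generator $\mathcal L$ and Dirichlet form $\mathcal E$. Let $(\hat P_t)$ be the semigroup of a time-homogeneous Markov process on $S\times V$. Its generator is $\hat{\mathcal L}$, and its invariant probability measure $\hat\mu$ has first marginal $\mu$. Semigroups are strongly continuous on $\mathrm L^2$, and $\|\cdot\|$ is the $\mathrm L^2$ norm. For $f$ on $S$, put $\hat f(x,v)=f(x)$.

**Definition 2.1** (Eberle and Lörler, 2026a). $\hat{\mathcal L}$ is a *second-order lift* of $\mathcal L$ if, for all $f,g\in\mathcal D(\mathcal L)$, we have $\hat f\in\mathcal D(\hat{\mathcal L})$ and
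$$\langle\hat g,\hat{\mathcal L}\hat f\rangle=0,\qquad \|\hat{\mathcal L}\hat f\|^2=2\mathcal E(f).\tag{1}$$

Since $\hat{\mathcal L}$ is closed, these properties extend to $f\in\mathcal D(\mathcal E)$ and $g\in\mathrm L^2(\mu)$. For the same reason it suffices to check them on a core of $\mathcal E$.

With $\|F\|_{\rm osc}=\operatorname{ess\,sup}F-\operatorname{ess\,inf}F$, the error of a lift is
$$\hat\gamma(t):=\sup\{\operatorname{Var}_{\hat\mu}(\hat P_tF):\|F\|_{\rm osc}\le1\}.$$
We write $\gamma(t)$ for the same quantity for $(P_t)$.

**Assumption 2.1.** $S=\mathbb R^d$, and $\mu$ has a positive density $\rho\in C^2$. The matrix field $\Sigma$ is smooth and positive definite, and the Riemannian metric $\Sigma^{-1}$ is complete. The form $\mathcal E$ is the closure of $\frac12\int\nabla f^\top\Sigma\nabla f\,d\mu$ on $C_c^\infty$.

The overdamped Langevin diffusion is the case $\Sigma=I$. We put $|b|_\Sigma^2=b^\top\Sigma^{-1}b$ for vector fields and $|\nabla f|_\Sigma^2=\nabla f^\top\Sigma\nabla f$ for gradients. Balls are Euclidean, and $B_r$ is centred at the origin. Let $\mathcal A=C_c^\infty+\mathbb R$. By completeness, Lipschitz functions that are constant outside a compact set belong to $\mathcal D(\mathcal E)$.

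## 3 Weak Poincaré and weak Cheeger inequalities

The optimal function in the weak Poincaré inequality of Röckner and Wang (2001) is
$$\beta^\star(s):=\sup\{\operatorname{Var}_\mu f-s\mathcal E(f):f\in\mathcal D(\mathcal E),\ \|f\|_{\rm osc}\le1\}.$$
Following Andrieu et al. (2022), its conjugate is $K^\star(v):=\sup_{s>0}s^{-1}(v-\beta^\star(s))_+$.

**Definition 3.1** (Brigati et al., 2026). A lift satisfies a *weak flow Poincaré inequality* (WFPI) with duration $T$ and function $\hat\beta_{\rm F}$ if, for all centred $F\in\mathcal D(\hat{\mathcal L})$ and $s>0$,
$$\int_0^T\|\hat P_tF\|^2dt\le s\int_0^T\langle\hat P_tF,-\hat{\mathcal L}\hat P_tF\rangle\,dt+\hat\beta_{\rm F}(s)\|F\|_{\rm osc}^2.$$

Let $\hat K_{\rm F}$ be the conjugate of $\hat\beta_{\rm F}$. The rate certified by a WFPI is, up to a constant factor and a time shift, the inverse of $x\mapsto\int_x^{T/4}dv/(2\hat K_{\rm F}(v))$. Under their Assumption 4.1, Theorem 5.1 of Gao, Roberts and Wang (2026) gives
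$$\hat K_{\rm F}(v)\le\sqrt{v\bar K(v)},\qquad \bar K(v):=\sup_{s>0}s^{-1}\big(v-\tfrac T2\beta^\star(4T^2+4s)\big)_+.\tag{2}$$

For the rest of this section Assumption 2.1 holds. Call an open set $A$ *regular* if it has smooth boundary and either $A$ or $A^c$ is bounded. Let $\sigma_A$ be the measure $(\mathsf n^\top\Sigma\mathsf n)^{1/2}\rho\,d\mathcal H^{d-1}$ on $\partial A$, where $\mathsf n$ is the Euclidean unit normal. Its total mass is the perimeter $\mu^+(A)$.

**Definition 3.2.** For $t\ge0$, let
$$\iota(t):=\sup_{A\text{ regular}}\{\mu(A)\mu(A^c)-t\,\mu^+(A)\}.$$

This function is nonnegative and nonincreasing, and $\iota(0)=1/4$. It is a form of the weak Cheeger function of Bobkov (2007) and Cattiaux et al. (2010).

We approximate $1_A$ by $f_{A,r}=(1-\operatorname{dist}(\cdot,A)/r)_+$, with the Riemannian distance. On the collar $C_r=\{0<f_{A,r}<1\}$ we have $|\nabla f_{A,r}|_\Sigma=1/r$, and $r^{-1}1_{C_r}\mu\to\sigma_A$ weakly as $r\to0$.

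**Lemma 3.1.**

1. If $f$ is Lipschitz, constant outside a compact set, and $0\le f\le1$, then $\operatorname{Var}_\mu f\le t\int|\nabla f|_\Sigma\,d\mu+\iota(t)$.
2. For each ball $B$, $\min\{\mu(B\cap A),\mu(B\setminus A)\}=o(\mu^+(A))$ as $\mu^+(A)\to0$, uniformly over regular $A$.
3. $\iota(t)\to0$ as $t\to\infty$.

These facts are standard. A proof is in the Appendix.

## 4 Main result

**Theorem 4.1.** Let $\hat{\mathcal L}$ be any second-order lift of a reversible diffusion, and let $t>0$.

1. For every $\theta\in(0,\pi)$,
$$\hat\gamma(t)\ge\sin^2\theta\;\beta^\star(2t^2/\theta^2).$$
2. Every WFPI with duration $T$ satisfies
$$\hat\beta_{\rm F}(s)\ge T\beta^\star(Ts/2+T^2/3).$$
Consequently $\hat K_{\rm F}(Tv)\le T^2K^\star(v)$ for $v\le\beta^\star(2T^2/3)$.
3. Under Assumption 2.1, for every $\theta\in(0,2)$,
$$\hat\gamma(t)\ge\theta(2-\theta)\,\iota(t/\theta).$$

**Theorem 4.2.** Under Assumption 2.1, for every $c>2\pi$ there are a second-order lift and a time $t_0$ such that, for all $t\ge t_0$,
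$$\hat\gamma(t)\le8\,\iota\Big(\frac t{2c}\Big)\qquad\text{and}\qquad\hat\gamma(t)\le\frac{32c}{c-2\pi}\sup_{\substack{u,v\ge0\\u+v=t/c}}\iota(u)\iota(v).$$

Thus every lift has $\hat\gamma(t)\ge\iota(t)$, and one lift has $\hat\gamma(t)\le8\iota(t/13)$ for large $t$. The constants do not depend on $d$, $\rho$ or $\Sigma$.

**Remark 4.1.** Part 2 of Theorem 4.1 implies (2) with no further assumption. Indeed $Ts/2+T^2/3\le4T^2+4s^2$, so
$$s^{-2}(v-\hat\beta_{\rm F}(s))_+^2\le v\,s^{-2}\big(v-\tfrac T2\beta^\star(4T^2+4s^2)\big)_+\le v\bar K(v).$$
Without a spectral gap, $K^\star(v)/v\to0$ as $v\to0$, and part 2 is of smaller order than (2).

**Remark 4.2.** Part 1 with $\theta=\pi/2$ and Theorem 4.2 give $\beta^\star(137t^2)\le8\iota(t)$ for large $t$. This is a Cheeger-type inequality, known up to constants (Cattiaux et al., 2010, Section 5). So, up to constants, part 3 is at least as strong as part 1. Theorem 5.1 shows that it can be much stronger.

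**Remark 4.3.** Theorem 4.2 is an existence result. Its auxiliary space $V$ is infinite-dimensional, and we do not propose the lift as an algorithm. The time $t_0$ depends on the diffusion and is not quantified.

*Proof of Theorem 4.1.* **Part 1.** We sharpen the test-function argument of Eberle and Lörler (2026a) using Wirtinger's inequality. On $\mathcal D(\hat{\mathcal L})$ define the seminorm $[H]=(-2\langle H,\hat{\mathcal L}H\rangle)^{1/2}$, and put $y(u)=[\hat P_uH]$. Then
$$\int_0^ty^2=\|H\|^2-\|\hat P_tH\|^2,\qquad\int_0^t(y')^2\le\|\hat{\mathcal L}H\|^2-\|\hat P_t\hat{\mathcal L}H\|^2.\tag{3}$$
The identity follows by differentiating $\|\hat P_uH\|^2$. For $H\in\mathcal D(\hat{\mathcal L}^2)$, the triangle inequality gives $|y'(u)|\le[\hat P_u\hat{\mathcal L}H]$, and the inequality follows from the identity applied to $\hat{\mathcal L}H$. Approximation in the graph norm makes $y$ converge uniformly. So for every $H\in\mathcal D(\hat{\mathcal L})$ we have $y\in H^1(0,t)$, and (3) holds by lower semicontinuity.

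Take $H=\hat f$ with $f\in\mathcal D(\mathcal E)$ centred. Then $y(0)=0$ by (1). With $\omega=\theta/t$, integration by parts gives
$$0\le\int_0^t\big(y'-\omega\cot(\omega u)\,y\big)^2du=\int_0^t(y')^2-\omega^2\int_0^ty^2-\omega\cot\theta\;y(t)^2.$$
The boundary term at $0$ vanishes because $y(u)^2/u\le\int_0^u(y')^2$. Also $y(t)^2\le2\|\hat P_tH\|\,\|\hat P_t\hat{\mathcal L}H\|$, so
$$\omega|\cot\theta|\,y(t)^2\le\|\hat P_t\hat{\mathcal L}H\|^2+\omega^2\cot^2\theta\,\|\hat P_tH\|^2.$$
Combining these bounds with (3) and (1) yields
$$\|\hat P_t\hat f\|^2\ge\sin^2\theta\,\big(\|f\|^2-2t^2\theta^{-2}\mathcal E(f)\big).\tag{4}$$
Take the supremum over $\|f\|_{\rm osc}\le1$.

**Part 2.** With $\theta=\pi/2$, (4) gives $\|\hat P_t\hat f\|^2\ge\|f\|^2-t^2\mathcal E(f)$. The dissipation integral in the WFPI equals $\frac12(\|f\|^2-\|\hat P_T\hat f\|^2)$, which is at most $T^2\mathcal E(f)/2$. For $\|f\|_{\rm osc}\le1$ we obtain
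$$T\|f\|^2-\tfrac13T^3\mathcal E(f)\le\tfrac12sT^2\mathcal E(f)+\hat\beta_{\rm F}(s),$$
which is the first claim.

Put $r=Ts/2+T^2/3$, and let $v\le\beta^\star(2T^2/3)$. If $v>\beta^\star(r)$, then $r>2T^2/3$, and so $s>r/T$. Hence $s^{-1}(Tv-\hat\beta_{\rm F}(s))_+\le T^2r^{-1}(v-\beta^\star(r))_+\le T^2K^\star(v)$.

**Part 3.** This is a version of the conductance argument of Chen, Lovász and Pak (1999). Let $A$ be regular and $F=\hat f_{A,r}$.

On $\{F=0\}$ we have $\hat P_uF-F\ge0$, so $\hat{\mathcal L}F\ge0$ there. By (1), the integral of $\hat{\mathcal L}F$ over this set is zero, so $\hat{\mathcal L}F$ vanishes on it. The same holds on $\{F=1\}$. By Cauchy–Schwarz and (1),
$$\|\hat{\mathcal L}F\|_{\mathrm L^1}\le\big(2\mu(C_r)\mathcal E(f_{A,r})\big)^{1/2}=\mu(C_r)/r\longrightarrow\mu^+(A).$$
Since $\hat P_u$ preserves means and contracts $\mathrm L^1$,
$$\operatorname{Cov}(F,\hat P_tF)=\operatorname{Var}F-\langle F-\tfrac12,F-\hat P_tF\rangle\ge\operatorname{Var}F-\tfrac t2\|\hat{\mathcal L}F\|_{\mathrm L^1}.$$
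Expanding $\operatorname{Var}(\hat P_tF-(2-\theta)F)\ge0$ now gives
$$\operatorname{Var}(\hat P_tF)\ge\theta(2-\theta)\big(\operatorname{Var}F-\tfrac t\theta\|\hat{\mathcal L}F\|_{\mathrm L^1}\big).$$
Let $r\to0$ and take the supremum over $A$. ∎

We turn to Theorem 4.2, and impose Assumption 2.1 from now on. The construction has four steps.

- The bulk of $\mu$ is written as a smooth image of a Gaussian law. This lets us move in the bulk with finite memory.
- One vector field $J$ carries mass to the tails, as fast as isoperimetry allows at every scale.
- A bounded momentum moving along $J$ produces excursions of controlled duration.
- The excursions are scheduled so that dependence passes through at most two of them.

Storing a path in the state is an idea of Chen, Lovász and Pak (1999). Throughout, $a:=\frac14\log2$.

**Lemma 4.1.** There is a smooth Lipschitz map $\Phi:\mathbb R^{2d}\to\mathbb R^d$ with the following properties, where $\xi$ is standard Gaussian.

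1. $\Phi(\xi)$ has a density $\nu\in C_c^\infty$, with $\nu\le(1+a/2)\rho$ everywhere and $\nu\ge\rho/2$ on $B_2$.
2. There is a matrix field $M\in C_c^\infty$ with $\mathbb E[h(\Phi(\xi))\Phi'(\xi)\Phi'(\xi)^\top]=\int hM\,dx$ for all bounded $h$.

**Proposition 4.1.** Let $\mathsf C$ be compact, $\delta>0$ and $\varepsilon\in(0,1)$. There is a smooth vector field $J$, with $|J|_\Sigma<\rho$ everywhere and $|J|_\Sigma\le\rho/6$ on $\mathsf C$, such that $G:=\operatorname{div}J+\delta\rho1_{B_2}$ satisfies
$$\int(\rho-sG)_+\,dx\le2\iota((1-\varepsilon)s)\qquad\text{for all large }s.\tag{5}$$

Both are proved in the Appendix. Put $\rho_1=\rho-(1-a)\nu$. Then $a\rho/2\le\rho_1\le\rho$ and $\int\rho_1=a$.

**Proposition 4.2.** Let $\lambda>0$ and $\varepsilon\in(0,1)$, and let $\omega>0$ satisfy $\omega M\le\rho\Sigma/2$. There is a measure $n$ of mass $\lambda$ on $C^1$ paths $(x_u)_{0\le u\le\ell}$ of variable duration $\ell$, with the following properties.

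1. Both $x_0$ and $x_\ell$ have distribution $\lambda\nu$ under $n$.
2. For bounded, compactly supported $h$, componentwise,
$$\int\!\!\int_0^\ell h(x_u)\,(1,\ \dot x_u,\ \dot x_u\dot x_u^\top)\,du\,dn=\int h\,(\rho_1,\ 0,\ \rho\Sigma-\omega M)\,dx.$$
3. For all large $s$, $\int(\ell-(2\pi+\varepsilon)s)_+\,dn\le2\iota((1-\varepsilon)s)$.

*Proof.* Take $J$ and $G$ from Proposition 4.1, with $\delta=\varepsilon\lambda/2$ and $\mathsf C=\operatorname{supp}\nu\cup\operatorname{supp}M$. By (5) and Lemma 3.1(3), $G>0$ almost everywhere.

We have $JJ^\top\le|J|_\Sigma^2\Sigma$. So the matrix $\rho_1(\rho\Sigma-\omega M)-JJ^\top$ is at least $(a/4-1/36)\rho^2\Sigma>0$ on $\mathsf C$. Off $\mathsf C$ it equals $\rho^2\Sigma-JJ^\top>0$. Its positive square root $Q$ is therefore $C^2$.

On $\Omega=\mathbb R^d\times(-\pi,\pi)\times\mathbb R^d$, consider the $C^1$ system
$$\dot x=\frac{\tan(p/2)\,J+Q\eta}{\rho_1},\qquad\dot p=\frac{\operatorname{div}J}{\rho_1},\qquad\dot\eta_j=\frac{\operatorname{div}(Qe_j)}{\rho_1},\tag{6}$$
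and the finite measure
$$m=\rho_1(x)\,dx\otimes\pi^{-1}\cos^2(p/2)\,dp\otimes\mathcal N(0,I)(d\eta).$$
This is a Hamiltonian-type system with a non-quadratic kinetic energy; compare Livingstone, Faulkner and Roberts (2019). The law of $p$ is the one of least Fisher information on its interval (Huber, 1974).

The logarithmic derivative of $\cos^2(p/2)$ is $-\tan(p/2)$, and the Gaussian score is $-\eta$. Hence the field (6), multiplied by the density of $m$, has divergence zero, and the local flow $\varphi_u$ preserves $m$. Moreover $\tan(p/2)$ has mean $0$ and variance $1$. Integrating out $p$ and $\eta$ therefore turns $(1,\dot x,\dot x\dot x^\top)\,m$ into
$$\big(\rho_1,\ 0,\ (JJ^\top+Q^2)/\rho_1\big)\,dx=(\rho_1,\ 0,\ \rho\Sigma-\omega M)\,dx.\tag{7}$$

*Almost every orbit is global.* The function $|\dot x|_\Sigma+|\tan(p/2)|$ is $m$-integrable. By invariance and Fubini's theorem, for almost every orbit it is integrable over each bounded part of the interval of existence. On such a part, $x$ stays in a compact set by completeness, so $\dot p$ and $\dot\eta$ are bounded. Also $\frac d{du}\log\cos^2(p/2)=-\tan(p/2)\dot p$ is integrable, so $p$ stays away from $\pm\pi$. The orbit thus remains in a compact subset of $\Omega$ and cannot explode.

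*Cutting the orbits.* Put $\zeta=\lambda\nu(x)/\rho_1(x)$. We have $\delta\rho1_{B_2}\le\varepsilon\lambda\nu$, and $p$ ranges over an interval of length $2\pi$. Along an orbit, on any time interval $I$, it follows that
$$\int_I\frac G{\rho_1}\,du\le2\pi+\varepsilon\int_I\zeta\,du.\tag{8}$$
By Poincaré recurrence, the left side diverges over both half-lines for almost every orbit. So the integral of $\zeta$ diverges too.

Let $\ell(z)$ be the first time $u$ at which $\int_0^u\zeta(\varphi_vz)\,dv=1$. Define $n=\zeta m$, identifying $z$ with the position component of $(\varphi_uz)_{u\le\ell(z)}$. For $H\ge0$, invariance gives the Kac-type formula
$$\int\!\!\int_0^{\ell(z)}H(\varphi_uz)\,du\,dn=\int H(z)\int_0^\infty\zeta(\varphi_{-u}z)\,1\Big\{\int_0^u\zeta(\varphi_{-v}z)\,dv<1\Big\}\,du\,dm=\int H\,dm.\tag{9}$$
Together with (7), this proves property 2.

By construction $x_0$ has distribution $\lambda\nu$. For $h\in C_c^\infty$, property 2 gives $\int(h(x_\ell)-h(x_0))\,dn=0$. This proves property 1.

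Finally, (8) on $[0,\ell]$ gives
$$\ell-(2\pi+\varepsilon)s\le\int_0^\ell(1-sG/\rho_1)_+\,du.$$
By (9), the $n$-integral of the right side is $\int(\rho_1-sG)_+\,dx$. Since $\rho_1\le\rho$, property 3 follows from (5). ∎

*Proof of Theorem 4.2.* Let $N=\lfloor c/(c-2\pi)\rfloor+1$ and $c'=(1-1/N)c$. Then $2\pi<c'<c$ and $N\le2c/(c-2\pi)$. Choose $\varepsilon\in(0,1)$ with $(2\pi+\varepsilon)/(1-\varepsilon)<c'$.

**Step 1: the background motion.** Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi^2=1$, and a two-sided Brownian motion $W$ in $\mathbb R^{2d}$. For $\tau>0$ put
$$Y_t=\tau^{-1/2}\int\psi\big((t-u)/\tau\big)\,dW_u.$$
Then $Y_t$ is standard Gaussian. Since $\int\psi\psi'=0$, the derivative $\dot Y_t$ is independent of $Y_t$. It is centred, with covariance $\tau^{-2}\|\psi'\|^2I$. Both are functions of $W^t:=(W_t-W_{t-u})_{0\le u\le\tau}$.

Set
$$\omega=\tau^{-2}\big((1-\tfrac32a)\|\psi'\|^2+a\pi^2/4\big),\qquad\lambda=\frac a{2\tau},$$
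and take $\tau$ so large that $\omega M\le\rho\Sigma/2$. Let $n$ be given by Proposition 4.2.

By property 1 and disintegration, we can attach labels $\xi^\pm\in\mathbb R^{2d}$ to each path, with $\Phi(\xi^-)=x_0$ and $\Phi(\xi^+)=x_\ell$. We do so in such a way that each label is standard Gaussian under $n/\lambda$. A *mark* is a labelled path, and we keep the notation $n$ for the measure on marks. Put $D=\ell+2\tau$. Property 2 gives $\int\ell\,dn=a$, so $\int D\,dn=2a$.

**Step 2: scheduling.** Take a Poisson process of times $r\in\mathbb R$ and marks, with intensity $2\,dr\otimes n$ and independent of $W$. Each point occupies the *slot* $[r,r+D)$. Almost surely, only finitely many slots meet a bounded interval.

*Accept* a point if $r$ lies in no other slot, whether or not that slot is accepted. This is a hard-core thinning in the manner of Matérn (1960). Accepted slots are disjoint. The acceptance probability is $\exp(-2\int D\,dn)=1/2$, whatever the mark. By the Mecke formula, accepted points have intensity $dr\otimes n$.

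Outside accepted slots, put $X_t=\Phi(Y_t)$. Within an accepted slot, $X$ moves as follows.

- For the first $\tau$ time units, $X_t=\Phi(Y_t\cos\vartheta+\xi^-\sin\vartheta)$, where $\vartheta$ rises linearly from $0$ to $\pi/2$.
- For the next $\ell$ time units, $X$ follows the path in the mark.
- For the last $\tau$ time units, $X_t=\Phi(Y_t\cos\vartheta+\xi^+\sin\vartheta)$, where $\vartheta$ falls linearly from $\pi/2$ to $0$.

The rotation is the Maurey–Pisier device (Pisier, 1986). The process $X$ is stationary, continuous and piecewise $C^1$.

Let $Z_t$ consist of $W^t$ and the finite list of points whose slots contain $t$. Each point is recorded by its age, its mark and whether it was accepted. Listed points grow older and expire, and a new arrival is accepted exactly when the list is empty. So $Z$ is a stationary, time-homogeneous Markov process. Let $V$ be its state space.

The position and its right derivative are functions $\mathsf x(Z_t)$ and $\mathsf v(Z_t)$ of the state. Our lift is $(X_t,Z_t)$, and $\hat\mu$ is the law of $(X_0,Z_0)$. From a general starting point $(x,z)$, set $X_t=x+\mathsf x(Z_t)-\mathsf x(z)$. The stationary process is continuous in probability, so its semigroup is strongly continuous on $\mathrm L^2(\hat\mu)$.

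**Step 3: the lift property.** By Campbell's formula, time $0$ falls in a path with probability $a$, in a rotation with probability $2\tau\lambda=a$, and outside the accepted slots with probability $1-2a$.

Given that $0$ falls in one of the two rotations at angle $\vartheta$, the label $\xi$ in use is standard Gaussian and independent of $W$. The vector $Y_0\cos\vartheta+\xi\sin\vartheta$ is then standard Gaussian. Its time derivative is independent of it and centred, with covariance $\tau^{-2}(\pi^2/4+\|\psi'\|^2\cos^2\vartheta)I$.

By Lemma 4.1 and the definition of $\omega$, the rotations and the time outside accepted slots together contribute $\int h\,((1-a)\nu,\,0,\,\omega M)\,dx$ to $\mathbb E[h(X_0)(1,\dot X_0,\dot X_0\dot X_0^\top)]$. Adding property 2 gives
$$X_0\sim\mu,\qquad\mathbb E[\dot X_0\mid X_0]=0,\qquad\mathbb E[\dot X_0\dot X_0^\top\mid X_0]=\Sigma(X_0).\tag{10}$$

For $f\in C_c^\infty$, the fundamental theorem of calculus gives $\hat P_t\hat f-\hat f=\int_0^t\hat P_u(\mathsf v\cdot\nabla f)\,du$. Hence $\hat f\in\mathcal D(\hat{\mathcal L})$ and $\hat{\mathcal L}\hat f=\mathsf v\cdot\nabla f$. Now (10) gives (1) on a core of $\mathcal E$.

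**Step 4: convergence.** Let $t\ge\tau$. Build $Z_t'$ in the same way as $Z_t$, using only the Poisson points with $r>0$. Then $Z_t'$ is independent of $Z_0$.

Let $R_0$ be the last time at which a slot containing $0$ ends. Let $R_t$ be the largest age at time $t$ of a slot that starts after $0$ and contains $t$. Each is $0$ if there is no such slot. These two variables are independent.

If $R_0+R_t<t$, every slot containing $t$ starts after all the slots begun by time $0$ have ended. In that case $Z_t=Z_t'$. For $0\le F\le1$, the function $\hat P_tF(X_0,Z_0)$ therefore differs from the constant $\mathbb EF(\mathsf x(Z_t'),Z_t')$ by at most $\mathbb P(R_0+R_t\ge t\mid Z_0)$. It follows that
$$\hat\gamma(t)\le\mathbb P(R_0+R_t\ge t).$$

By a first-moment bound and property 3, for all $u$ above some $u_0$ that does not depend on $t$,
$$\max\{\mathbb P(R_0\ge u),\mathbb P(R_t\ge u)\}\le2\int(\ell+2\tau-u)_+\,dn\le4\iota(u/c').$$
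The bound $4\iota(u/c')$ also holds at $u=0$, because $4\iota(0)=1$.

Taking $u=t/2$ proves the first claim. For the second, $R_0+R_t\ge t$ implies $R_0\ge it/N$ and $R_t\ge jt/N$ for some integers $i,j\ge0$ with $i+j=N-1$. For $t\ge Nu_0$, independence gives
$$\hat\gamma(t)\le16\sum_{i+j=N-1}\iota\Big(\frac{it}{Nc'}\Big)\iota\Big(\frac{jt}{Nc'}\Big)\le16N\sup_{u+v=t/c}\iota(u)\iota(v).\qquad∎$$

## 5 Examples

In this section $\Sigma=I$ and $\langle x\rangle=(1+|x|^2)^{1/2}$.

### 5.1 Exponential case

By Theorems 4.1 and 4.2, some lift reaches equilibrium exactly in finite time if and only if $\iota$ vanishes eventually. This says that $\mu$ has a positive Cheeger constant. A spectral gap alone guarantees no rate at all.

**Theorem 5.1.** Let $r(t)$ decrease to $0$. There is a smooth positive density on $\mathbb R$ whose Langevin diffusion has a spectral gap, and all of whose lifts satisfy $\hat\gamma(t)\ge r(t)$ for large $t$.

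*Proof.* Let $\rho\propto e^{-x^2/2}/(1+\sum_{j\ge1}\chi_j)$. Here $\chi_j\ge0$ is smooth and supported in $(j-\frac14,j+\frac14)$, with $\int\chi_je^{x^2/2}dx\le2^{-j}$. The heights $\chi_j(j)$ can be as large as we like.

The product $\mu([x,\infty))\int_0^x\rho^{-1}$ is bounded over $x>0$, and likewise on the left. So there is a spectral gap by the criterion of Muckenhoupt (1972).

Let $m_j$ be the standard Gaussian mass of $(j+\frac14,j+\frac34)$. Testing $A=(j,R)$ and letting $R\to\infty$ gives $\iota(t)\ge m_j/2-t/\chi_j(j)$. Choose $t_j\uparrow\infty$ with $r(t_j)\le m_j/4$, and then $\chi_j(j)\ge4t_{j+1}/m_j$. On $[t_j,t_{j+1}]$ we get $\iota(t)\ge m_j/4\ge r(t)$. ∎

### 5.2 Polynomial case

We bound $\iota$ by a drift argument of the kind used by Cattiaux et al. (2010).

**Lemma 5.1.** Suppose that $h:=-\rho^{-1}\operatorname{div}(\rho x/\langle x\rangle)$ is positive outside a ball $B$. Then, for each $q>1$ and all large $t$, $\iota(t)\le\mu(\{h<q/t\}\setminus B)$.

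*Proof.* Only sets with $\mu^+(A)\le1/t$ matter. Replacing $A$ by the interior of its complement if necessary, Lemma 3.1(2) gives $\mu(A\cap B)=o(1)\mu^+(A)$ as $t\to\infty$.

The field $-x/\langle x\rangle$ has norm at most $1$ and points inwards. So the divergence theorem on $A\cap B_R$, with $R\to\infty$, gives $\int_Ah\,d\mu\le\mu^+(A)$. Hence $\int_{A\setminus B}h\,d\mu\le(1+o(1))\mu^+(A)$. By Markov's inequality,
$$\mu(A)\le(1+o(1))(t/q)\mu^+(A)+\mu(\{h<q/t\}\setminus B).\qquad∎$$

**Theorem 5.2.** Let $\rho\propto\langle x\rangle^{-d-k}$ with $k>0$. The best order of $\hat\gamma(t)$ over all lifts is $t^{-k}$. No WFPI of fixed duration certifies an order better than $t^{-k/2}$.

*Proof.* Here $h\sim(k+1)/|x|$, so $\iota(t)=O(t^{-k})$. Balls whose radius is a large multiple of $t$ give the matching lower bound. Theorems 4.1 and 4.2 prove the first claim.

A bump supported in an annulus and dilated by $R$ has variance of order $R^{-k}$ and energy of order $R^{-k-2}$. So $\beta^\star(s)\gtrsim s^{-k/2}$, and $K^\star(v)\lesssim v^{1+2/k}$ for small $v$. By Theorem 4.1(2), $\hat K_{\rm F}$ obeys the same bound. The certified rate is therefore at least of order $t^{-k/2}$. ∎

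In this example, (2) only excludes certified rates better than $t^{-k}$.

### 5.3 Stretched exponential case

**Theorem 5.3.** Let $\rho\propto\exp(-\langle x\rangle^\alpha)$ with $0<\alpha<1$, and put $\kappa=\alpha/(1-\alpha)$. Every lift satisfies
$$\limsup_{t\to\infty}t^{-\kappa}\log\frac1{\hat\gamma(t)}\le\Big(\frac\alpha{2\pi}\Big)^\kappa.$$
For each $c>2\pi$, some lift satisfies
$$\liminf_{t\to\infty}t^{-\kappa}\log\frac1{\hat\gamma(t)}\ge\min\{1,2^{1-\kappa}\}\Big(\frac\alpha c\Big)^\kappa.$$

*Proof.* Let $m_R=\mu(|x|>R)$, so that $\log m_R\sim-R^\alpha$. Since $h\sim\alpha|x|^{\alpha-1}$, Lemma 5.1 gives $\iota(t)\le C_q\exp(-(\alpha t/q)^\kappa)$ for every $q>1$ and $t\ge0$. Now use the second bound of Theorem 4.2, together with $u^\kappa+v^\kappa\ge\min\{1,2^{1-\kappa}\}(u+v)^\kappa$, and let $q\downarrow1$. This proves the second claim.

For the first, fix $q>1$ and $\psi\in C_c^\infty(0,\infty)$ with $\int(\psi')^2<\frac{q-1}4\int\psi^2$. Put $y=|x|^\alpha-R^\alpha$ and $f=e^{y/2}\psi(y)$. The oscillation of $f$ does not depend on $R$. As $R\to\infty$, the density of $y$ under $\mu$ is $(1+o(1))m_Re^{-y}$, uniformly on $\operatorname{supp}\psi$. Hence
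$$\operatorname{Var}_\mu f\sim m_R\int\psi^2,\qquad\mathcal E(f)\sim\frac{\alpha^2}2R^{2\alpha-2}m_R\int\Big(\frac{\psi^2}4+(\psi')^2\Big).$$
For large $R$ we thus have $\mathcal E(f)\le\frac18q\alpha^2R^{2\alpha-2}\operatorname{Var}_\mu f$. Therefore $\beta^\star(8R^{2-2\alpha}/(q\alpha)^2)\ge c_qm_R$ with $c_q>0$.

Apply Theorem 4.1(1) with $R^{1-\alpha}=q\alpha t/(2\theta)$. The upper limit is at most $(q\alpha/2\theta)^\kappa$. Let $q\downarrow1$ and $\theta\uparrow\pi$. ∎

**Remark 5.1.** For $\alpha\le1/2$ the two bounds meet as $c\downarrow2\pi$. So the second bound of Theorem 4.2 fails for $c<2\pi$, and Theorem 4.1(1) fails for $\theta>\pi$, whatever positive prefactors are used. For $\alpha>1/2$ some lift converges faster than every exponential, although the diffusion has no spectral gap. In that range we obtain the exponent $\kappa$ but not the exact constant.

**Remark 5.2.** By the spectral theorem and Jensen's inequality, $\operatorname{Var}(P_tf)\ge\operatorname{Var}(f)\exp(-2t\mathcal E(f)/\operatorname{Var}f)$. The test function above, with $R=t^{1/(2-\alpha)}$, gives $\gamma(t)\ge\exp(-Ct^{\alpha/(2-\alpha)})$ for large $t$. Since $\kappa>2\alpha/(2-\alpha)$, our lift has $\hat\gamma(t)=o(\gamma(Ct^2))$ for every $C$. The true error therefore obeys no square-root law.

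The proof above and Remark 4.2 also give $\log(1/\beta^\star(s))\asymp s^{\kappa/2}$. The rate attached to (2) is then $\exp(-\Theta(t^\alpha))$, and our lift is faster than this too. So (2), which concerns certified rates, cannot be read as a bound on $\hat\gamma$.

## 6 Appendix

*Proof of Lemma 3.1.* For (1), mollification reduces the claim to $f\in\mathcal A$. By Sard's theorem, almost every set $\{f>r\}$ is regular. Now use $f=\int_0^11_{\{f>r\}}dr$, convexity of the variance, and the co-area formula.

For (2), $\rho$ and $\Sigma$ are bounded above and below on $B$. If $d\ge2$, the relative isoperimetric inequality bounds the minimum by $C_B\mu^+(A)^{d/(d-1)}$. If $d=1$, a set of small perimeter has no boundary point in $B$.

For (3), only sets with $\mu^+(A)\le1/t$ matter. So (2) gives $\limsup_{t\to\infty}\iota(t)\le\mu(B^c)$ for every ball $B$. ∎

*Proof of Lemma 4.1.* Choose a ball $B\supset B_3$ with $1/\mu(B)<1+a/2$, and let $\nu_0=\rho1_B/\mu(B)$. Write $\xi=(\xi_1,\xi_2)\in\mathbb R^d\times\mathbb R^d$. Let $\phi_r\in C_c^\infty$ be the density of $r\arctan\xi_2$, with $\arctan$ applied coordinatewise. For small $r$, continuity of $\rho$ shows that $\nu_0*\phi_r$ satisfies both required inequalities strictly, the second on $\bar B_2$.

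Take a Borel map $\Gamma_0:\mathbb R^d\to B$ with $\Gamma_0(\xi_1)\sim\nu_0$. Its mollifications $\Gamma_j$ are smooth and Lipschitz, take values in $\bar B$, and converge to $\Gamma_0$ almost everywhere. The densities $\mathbb E\phi_r(\cdot-\Gamma_j(\xi_1))$ therefore converge uniformly to $\nu_0*\phi_r$, with supports in one compact set. For large $j$, the map $\Phi(\xi)=\Gamma_j(\xi_1)+r\arctan\xi_2$ satisfies (1).

It satisfies (2) with
$$M(x)=\mathbb E\Big[\phi_r(y)\Big(\Gamma_j'(\xi_1)\Gamma_j'(\xi_1)^\top+r^2\operatorname{diag}\big(\cos^4(y_i/r)\big)\Big)\Big],\qquad y=x-\Gamma_j(\xi_1).\qquad∎$$

*Proof of Proposition 4.1.* This is a continuous max-flow min-cut theorem in the spirit of Strang (1983), with one flow serving all $s$. We obtain the flow from the dual of the variational problem of Rudin, Osher and Fatemi (1992). Solutions of that problem are known to be optimal for many convex costs at once; see Kirisits, Scherzer and Setterqvist (2019) for graphs. We prove the version that we need.

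Fix $q>1$ with $q^2\le2$ and $q^{-7}\ge1-\varepsilon$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that vanishes within distance $1$ of $\mathsf C$ and equals $1$ outside a ball $B\supset B_1$ with $\mu(B^c)<1-1/q$. Put $w=(1+5\chi)/6\ge\chi$ and $k=\delta1_{B_1}$, and define
$$\Lambda(s)=\sup_{A\text{ regular}}\Big\{\int_A(1-sk)\,d\mu-s\int w\,d\sigma_A\Big\}.$$

**Step 1: $\Lambda(s)\le q\,\iota(s/q^3)$ for large $s$.** Let $A$ give a positive value, and put $P=\int w\,d\sigma_A$. Then $\mu^+(A)\le6P\le6/s$. By Lemma 3.1(2), either $\mu(B\setminus A)$ or $\mu(B\cap A)$ is $o(1)P$, uniformly as $s\to\infty$. The first alternative would give $s\int_Ak\,d\mu>1$, which contradicts positivity. So $\mu(B\cap A)=o(1)P$, and $\mu(A)\le1-1/q$ for large $s$.

By Cauchy–Schwarz, for large $s$,
$$\operatorname{Var}(\chi1_A)\ge(1-\mu(A))\int_A\chi^2d\mu\ge q^{-1}(\mu(A)-P).$$
Also $\int\chi\,d\sigma_A+\int_A|\nabla\chi|_\Sigma\,d\mu\le qP$. Apply Lemma 3.1(1) to $\chi f_{A,r}$ and let $r\to0$. For large $s$ this gives
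$$\iota(s/q^3)\ge q^{-1}(\mu(A)-P-sP/q)\ge q^{-1}(\mu(A)-sP).$$

**Step 2: a measurable flow.** The set of vector fields with $|b|_\Sigma\le w$ is convex and weakly compact in $\mathrm L^2(\mu)$. The functional
$$\mathcal I(u,b)=\tfrac12\|u-k\|^2+\int b\cdot\nabla u\,d\mu$$
is convex in $u\in\mathcal A$, and affine and weakly continuous in $b$. By the minimax theorem (Fan, 1953), some $b$ in this set satisfies
$$\inf_{u\in\mathcal A}\mathcal I(u,b)=\inf_{u\in\mathcal A}\Big\{\tfrac12\|u-k\|^2+\int w|\nabla u|_\Sigma\,d\mu\Big\}=:\mathcal I_0\ge0.$$

Since the left side is finite, $u\mapsto\int b\cdot\nabla u\,d\mu$ is bounded for the $\mathrm L^2(\mu)$ norm. Write it as $\langle k-g,u\rangle$ with $g\in\mathrm L^2(\mu)$. Then $\operatorname{div}(\rho b)=(g-k)\rho$ in distributions, and $\mathcal I(u,b)=\mathcal I_0+\frac12\|u-g\|^2$. A minimising sequence $(u_j)$ for the right side therefore satisfies
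$$u_j\to g\ \text{ in }\mathrm L^2(\mu),\qquad\int\big(w|\nabla u_j|_\Sigma-b\cdot\nabla u_j\big)\,d\mu\to0,$$
where the integrand is nonnegative.

Let $\psi:\mathbb R\to[0,1]$ be smooth, Lipschitz and nonincreasing, and put $f_j=\psi(u_j)\in\mathcal A$. The chain rule gives $\int(w|\nabla f_j|_\Sigma+b\cdot\nabla f_j)\,d\mu\to0$. Hence
$$\int f_j(1-sg)\,d\mu=\int f_j(1-sk)\,d\mu-s\int w|\nabla f_j|_\Sigma\,d\mu+o(1)\le\Lambda(s)+o(1),$$
by the layer-cake and co-area formulas. Let $j\to\infty$, and then let $\psi\to1_{(-\infty,1/s)}$. We obtain
$$\int(1-sg)_+\,d\mu\le\Lambda(s)\qquad\text{for every }s>0.\tag{11}$$

**Step 3: smoothing.** We use the regularisation of de Rham (1955). For a smooth $r:\mathbb R^d\to(0,1)$ and $|z|\le1$, let $\Psi_z(x)=x+r(x)z$. By a partition of unity, $r+|\nabla r|$ can be made smaller than any given positive continuous function. We can therefore arrange, for all $|z|\le1$, that:

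- $\Psi_z$ is a diffeomorphism of $\mathbb R^d$;
- its differential has norm at most $q$ in the Riemannian metric;
- the image of $\mu$ under $\Psi_z$ has density between $\rho/q$ and $q\rho$.

Let $\phi$ be a smooth probability density supported in $B_1$. With $r=r(x)$, define
$$\mathcal Rh(y)=\int r^{-d}\phi\Big(\frac{y-x}r\Big)h(x)\,dx,$$
$$\tilde J(y)=\int r^{-d}\phi\Big(\frac{y-x}r\Big)\Big(b(x)+\frac{y-x}r\,\nabla r(x)\cdot b(x)\Big)\rho(x)\,dx.$$
These are the averages over $z\sim\phi$ of the images under $\Psi_z$ of the density $h$ and of the flow $\rho b$.

The field $\tilde J$ is smooth. Testing $\operatorname{div}(\rho b)$ against $u\circ\Psi_z$ shows that $\operatorname{div}\tilde J=\mathcal R((g-k)\rho)$. Moreover,
$$\rho/q\le\mathcal R\rho\le q\rho,\qquad|\tilde J|_\Sigma\le q\,\mathcal R(w\rho),\qquad\mathcal R(k\rho)\le q\delta\rho1_{B_2}.$$

Put $J=q^{-3}\tilde J$. Then $|J|_\Sigma<\rho$ everywhere, $|J|_\Sigma\le\rho/6$ on $\mathsf C$, and $G\ge q^{-3}\mathcal R(g\rho)$. The operator $\mathcal R$ is positive and preserves integrals. By (11) and Step 1, for large $s$,
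$$\int(\rho-sG)_+\,dx\le q\int\big(\mathcal R((1-sq^{-4}g)\rho)\big)_+\,dx\le q\Lambda(s/q^4)\le q^2\iota(s/q^7).$$
This proves (5). ∎
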